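# Who Picks the Local Minimum? Tight Bounds on Steering Attacks in Byzantine-Robust Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Byzantine-robust methods for non-convex learning guarantee an approximate local minimum, but do not say which one. We show that the attacker can influence this choice, and we determine the cost of preventing it.

Let $T=B\sqrt\rho/\epsilon^{3/2}$, where $\epsilon$ is the accuracy, $B$ the initial gap and $\rho$ the Hessian Lipschitz constant. For adversarial gradient errors of norm $\Delta$ in dimension $d$, the threshold is $\Delta\approx\epsilon/\sqrt{dT}$, up to logarithms. Below it, noisy gradient descent has almost the same output distribution with and without the attack. Above it, every algorithm making polynomially many queries can be steered into a set of true local minima that it would otherwise almost never return. This holds for $T$ up to any fixed power of $d$.

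We then treat arbitrary distributed protocols with $\zeta$-sub-Gaussian gradients, $n$ samples per machine and a Byzantine fraction $\alpha$. Let $n_*=\zeta^2dT/\epsilon^2$. With many machines, the minimax shift of the output in total variation is $\widetilde\Theta(\alpha\sqrt{n_*/n})$ for $n\gg n_*$. It is $\widetilde\Omega(\alpha)$ for $n\le n_*$, however many machines there are.

## 1 Introduction

Yin, Chen, Ramchandran and Bartlett [1] observed that non-convexity helps Byzantine machines. Robust aggregation confines their effect on each gradient to a small error $\Delta$, yet this error can hold the iterate at a saddle point. The algorithm ByzantinePGD defeats this *saddle point attack* by random perturbation, and reaches an approximate local minimum of the population loss.

A saddle point is also a place where the algorithm chooses between basins. An attacker who cannot prevent the escape may still affect its direction. We call this a **steering attack**. The output is a true local minimum, so no stationarity guarantee is violated. But minima of equal loss can behave very differently, as backdoored models show.

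We therefore ask for a stronger guarantee: *the distribution of the output should be nearly the same with and without the attack*. We call the largest total variation distance between the two the **bias** of the method.

### 1.1 Our Contributions

An $\epsilon$-local minimum is a point with $\|\nabla F\|\le\epsilon$ and $\nabla^2F\succeq-\sqrt{\rho\epsilon}\,I$. As in [1], we separate optimization from statistics.

**The optimization part.** We first allow each gradient to carry an adversarial error of norm at most $\Delta$.

**Theorem 1** (Informal; see Section 4.2). *Let $\mu=\Delta\sqrt{dT}/\epsilon$. An $\epsilon$-local minimum can be found with bias $\widetilde O(\mu)$ in $\widetilde O(\epsilon^{-2})$ iterations. Once $\mu$ exceeds a polylogarithmic factor, every algorithm that reliably finds one with polynomially many queries has bias close to $1$.*

Treat the smoothness constants and $B$ as fixed. The best accuracy compatible with small bias is then $\epsilon=\widetilde\Theta((\Delta\sqrt d)^{4/7})$. The guarantee of ByzantinePGD corresponds to $\epsilon=\widetilde O((\Delta\sqrt d)^{4/5})$. So when $\Delta\sqrt d$ is polynomially small, ByzantinePGD can be steered, and so can every efficient method that is as accurate.

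**The statistical part.** A master can do more than aggregate gradients. It can track machines across rounds, exclude suspects, or sample committees. Our second result covers all such protocols.

**Theorem 2** (Informal; see Section 5). *With $m\ge d/\alpha^2$ machines and polynomially many rounds, the optimal bias is $\widetilde\Theta(\alpha\sqrt{n_*/n})$ for $n\gg n_*$. It is $\widetilde\Omega(\alpha)$ for $n\le n_*$.*

Listening to one randomly chosen machine already has bias at most $\alpha$. To do substantially better, *each* machine needs about $d\epsilon^{-7/2}$ samples.

**Notation.** Norms are Euclidean or operator norms, and $\mathrm{TV}$ is total variation distance. The letters $c,C$ denote positive absolute constants. A tilde hides polylogarithmic factors. Notation introduced in an appendix is local to it.

## 2 Related Work

| | Guarantee | Tolerated error $\Delta$, up to logarithms |
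|---|---|---|
| Yin et al. [1] | some $\epsilon$-local minimum | $\epsilon^{5/4}/\sqrt d$ |
| Jin et al. [2], error a gradient field | some $\epsilon$-local minimum | $\epsilon/\sqrt d$ |
| **This work** | $\epsilon$-local minimum with small bias | $\epsilon^{7/4}/\sqrt d$, and this is optimal |

**Robust optimization.** Later work gives second-order guarantees for Byzantine SGD [3], cubic Newton methods [4] and corrupted samples [5]. Sangsiri and Tao [6] study the accuracy attainable under adversarial gradient perturbations. These results concern the quality of the output, and leave open who selects it.

**Backdoors and reproducibility.** Small perturbations can pass robust aggregation and plant backdoors [7], and added noise has been proposed as a defense [8]. Mahloujifar et al. [9] give general attacks that amplify events already possible without an attack. Ahn et al. [10] bound the distance between two runs with inexact gradients, for convex losses.

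**Differential privacy.** Gaussian noise is known to limit poisoning [11], and our upper bound uses this principle. The stopping rule is due to Fang, Lin and Zhang [12], and the coupling argument to Jin et al. [13]. Private local minima are studied in [14, 15], and the exponent $4/7$ occurs in an upper bound of [14]. The lower bound of [16] for private stationary points comes from convex problems and has no factor $\sqrt T$. Our main contribution is the converse.

**Lower bound techniques.** Our test statistic is the fingerprinting statistic of [17]. Hiding it behind random tokens follows the use of signatures and encryption in [18, 19], and we merge tokens as in a Merkle tree. Sequential hard functions [20], encodings of circuits as potentials [21] and shifted grids are also established ideas. The new task is to realize the whole scheme in a loss with a nearly dimension-free Lipschitz Hessian and no unintended local minima, even when $T\gg d$.

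## 3 Problem Setup

Let $\mathcal F$ be the class of $L$-smooth, $\rho$-Hessian Lipschitz functions $F:\mathbb R^d\to\mathbb R$ with $F(0)-\inf F\le B$. This class is convex. Put
$$\gamma=\sqrt{\rho\epsilon},\qquad T=\frac{B\sqrt\rho}{\epsilon^{3/2}},\qquad \mu=\frac{\Delta\sqrt{dT}}{\epsilon},\qquad n_*=\frac{\zeta^2dT}{\epsilon^2}.$$
We assume $\gamma\le L$ and $T\ge1$.

**Definition 1** (Inexact oracle [1]). A $\Delta$-inexact oracle answers a query $w$ with a vector $\hat g(w)$ within $\Delta$ of $\nabla F(w)$. It may use the entire past, but not the algorithm's future coins.

In the distributed model, each of $m$ machines holds $n$ independent samples from $\mathcal D$. The population loss is $F=\mathbb E f(\cdot\,;z)$, and $F_i$ is the empirical loss of machine $i$. In each round the master broadcasts a point $w$. Normal machines return $\nabla F_i(w)$. A fixed unknown set of at most $\alpha m$ machines answers arbitrarily.

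We call $\mathcal D$ *admissible* if $F\in\mathcal F$, every $\nabla f(w;z)$ is $\zeta$-sub-Gaussian, and every $f(\cdot\,;z)$ is $L'$-smooth. Here $L'\ge L(1+2\sqrt{n_*})$ is fixed. As in [1], it enters the bounds only through logarithms.

**Definition 2** (Bias). The bias of a protocol is the supremum, over admissible $\mathcal D$ and all attacks, of the total variation distance between its attacked and attack-free outputs. Both laws include the randomness of the data.

## 4 Steering with an Inexact Gradient Oracle

### 4.1 Algorithm

Given $\delta\in(0,1/2)$, let $\iota=C\log(2dLT/(\gamma\delta))$. For a small constant $c$, set
$$\eta=\frac1L,\quad J=\Big\lceil\frac{4\iota L}\gamma\Big\rceil+1,\quad t=\eta J,\quad R=\frac c{\rho t},\quad \nu^2=\frac{c^2R^2}{5\iota Jd},\quad K=\Big\lfloor\frac{16Bt}{R^2}\Big\rfloor+1.$$

**Algorithm 1.** Start at $x=0$ and run at most $K$ epochs, each as follows.

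1. From $h_0=0$, iterate $h_{j+1}=h_j-\eta\,\hat g(x+h_j)+\xi_j$ with independent $\xi_j\sim N(0,\nu^2I)$.
2. At the first $j\le J$ with $\|h_j\|>R$, replace $x$ by $x+h_j$ and begin the next epoch.
3. If there is no such $j$, return $x+\frac1J\sum_{j<J}h_j$.

If the epochs run out, return $x$.

### 4.2 Guarantees and Converse

**Theorem 3** (Defense). *For every $F\in\mathcal F$, Algorithm 1 makes $O(\iota^4LB/\epsilon^2)$ queries. With exact gradients it returns an $\epsilon$-local minimum with probability at least $1-\delta$. Let $\mathbb P$ and $\widehat{\mathbb P}$ be the laws of its trajectory under exact gradients and under any $\Delta$-inexact oracle. Then, for every event $\mathcal S$,*
$$\mathrm{TV}(\widehat{\mathbb P},\mathbb P)\le C\iota^4\mu,\qquad \widehat{\mathbb P}(\mathcal S)^2\le e^{C\iota^8\mu^2}\,\mathbb P(\mathcal S).$$

The proof is in Appendix A. An attacker can thus force only outcomes whose attack-free probability is at least $e^{-\widetilde O(1+\mu^2)}$. The next theorem matches the threshold, and matches this exponent for $\mu^2\le d^{1/4}$. Write $\mathbb P_F$ for the law of the output under exact gradients of $F$.

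**Theorem 4** (Steering attack). *For each integer $a\ge1$ there is a constant $C_a$ with the following property. Let $d\ge C_a$ and $\Lambda=(\log d)^{C_a}$, and suppose $\Lambda\le T\le d^a$ and $L\ge\Lambda\gamma$. Consider a randomized algorithm that makes at most $2^{d^{1/4}}$ queries and, given exact gradients of any function in $\mathcal F$, returns an $\epsilon$-local minimum with probability at least $1-\delta$.*

*Then for every $\Delta>0$ there are $F,F'\in\mathcal F$ with $\sup_w\|\nabla F(w)-\nabla F'(w)\|\le\Delta$, and a set $\mathcal S$ of $\epsilon$-local minima of $F$, such that*
$$\mathbb P_F(\mathcal S)\le\beta,\qquad \mathbb P_{F'}(\mathcal S)\ge1-\delta-\beta,\qquad \beta=3\exp\big(-\min\{\mu^2/\Lambda,\ d^{1/4}\}\big).$$
*The set $\mathcal S$ is at distance at least $\sqrt{\epsilon/\rho}$ from all other $\epsilon$-local minima of $F$.*

The attacker simply answers with $\nabla F'$. Appendix B gives the proof, whose plan is as follows.

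The loss makes the algorithm locate about $T$ vectors $\theta_\nu$, one at a time, in a shared workspace. Only one of them affects the gradient at any point, so the attacker can shift every one by about $\Delta/\epsilon$.

Locating a vector earns a short random token. The token secretly records the correlation between the algorithm's estimate and the shift. Groups of tokens are exchanged for single tokens that record the sum, which frees their memory.

Every local minimum displays the final tokens. The attack moves the recorded total by about $T\Delta/\epsilon$, while its standard deviation is about $\sqrt{T/d}$. The ratio is $\mu$.

## 5 Steering Arbitrary Distributed Protocols

**Theorem 5.** *Let $0<\alpha\le1/4$.*

*(i) Assume the conditions of Theorem 4 on $d$, $T$ and $L$. Suppose a protocol uses at most $2^{d^{1/4}}$ rounds and, without an attack, returns an $\epsilon$-local minimum with probability at least $2/3$ for every admissible $\mathcal D$. Then*
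$$\mathrm{bias}\ \ge\ \frac{c\,\alpha}{\log(en)+\Lambda\sqrt{n/n_*}}-e^{-\alpha m/6}.$$

*(ii) For every $\delta\in(0,1/2)$ there is a protocol with $\widetilde O(LB/\epsilon^2)$ rounds whose bias, and whose failure probability under any attack, are at most*
$$\widetilde O\Big(\big(\alpha+\sqrt{d/m}\big)\sqrt{n_*/n}\Big)+\delta .$$

The proof is in Appendix C.

### 5.1 Comparison and Optimality

For $m\ge d/\alpha^2$ and $n\gg n_*$, the two bounds agree up to logarithms and the additive terms. The attack in (i) is not adaptive: each Byzantine machine reports gradients of one fixed loss.

The aggregator in (ii) takes exponential time. The iterative filtering guarantee of [1] gives a polynomial-time version, with $\sqrt\alpha$ in place of $\alpha$ and with the failure probability of that guarantee added. For constant $\alpha$ this has the same rate.

The threshold $n_*\propto\zeta^2d\,\epsilon^{-7/2}$ has the order of the sample size with which single-machine SGD finds a local minimum under the assumptions of [12]. Adding machines does not lower it.

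## 6 Conclusion

Reaching a local minimum and keeping the attacker from choosing it have different costs. We determined the second cost up to logarithms, both for inexact oracles and for distributed protocols with many machines.

The lower bounds are worst-case and limit the number of queries. Results on the exponential mechanism [22] suggest that such a limit is needed when $T\gg d$. The threshold for unlimited queries remains open, as does the optimal bias for $m\ll d/\alpha^2$.

# Appendix

## A Proof of Theorem 3

Every $L$-smooth $f$ satisfies
$$f\big(y-\eta(\nabla f(y)+e)\big)\le f(y)-\tfrac\eta2\|\nabla f(y)\|^2+\tfrac\eta2\|e\|^2.\tag{1}$$

**Lemma 1.** *With exact gradients, except with probability $O(J+\sqrt{\iota Jd})\,e^{-\iota}$, an epoch returns an $\epsilon$-local minimum or lowers $F$ by at least $R^2/(16t)$.*

*Proof.* Let $g=\nabla F(x)$, $H=\nabla^2F(x)$ and $q(h)=\langle g,h\rangle+\frac12h^\top Hh$. Until the iterate leaves the ball,
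$$h_{j+1}=h_j-\eta(\nabla q(h_j)+e_j)+\xi_j,\qquad\|e_j\|\le\rho R^2/2=cR/(2t).$$
Superscripts $+$ and $-$ denote projections onto the nonnegative and negative eigenspaces of $H$. Let $y_0=0$ and $y_{j+1}=(I-\eta H)y_j+\xi_j^+$. Summing a geometric series gives $\mathbb E\,y_j^\top Hy_j\le\nu^2d/\eta$.

A centered Gaussian vector $X$ has $\|X\|^2\le5\iota\,\mathbb E\|X\|^2$ except with probability $e^{-\iota}$. We may therefore assume that, for all $j\le J$,
$$\Big\|\sum_{i<j}\xi_i\Big\|^2\le \frac{c^2R^2j}J,\qquad\|y_j\|^2\le \frac{c^2R^2j}J,\qquad y_j^\top Hy_j\le \frac{c^2R^2}t.$$

*The iterate leaves at step $j$.* If $\eta\|g\|>2R$, then $j=1$, and (1) with $e=-\xi_0/\eta$ gives a decrease of at least $R^2/\eta$. Otherwise $R<\|h_j\|\le5R$. Write $\mathcal E$ for any term of order $c^2R^2/t$.

Decompose $h_j^+=u_j+v_j+y_j$. Here $u_j$ is exact gradient descent on $q$ in the nonnegative eigenspace, and $v_{i+1}=(I-\eta H)v_i-\eta e_i^+$, both started at zero. Then $\|v_j\|\le cRj/J$, and (1) gives $v_j^\top Hv_j\le\mathcal E$.

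The norms $\|\nabla q(u_i)^+\|$ are nonincreasing. So (1) and Cauchy–Schwarz give
$$-q(u_j)\ge\max\Big\{\frac{\|u_j\|^2}{2t},\ \frac{\eta j}2\|\nabla q(u_j)^+\|^2\Big\}.$$
Hence $\langle\nabla q(u_j),v_j+y_j\rangle\le2cR\sqrt{2|q(u_j)|/t}\le\frac12|q(u_j)|+\mathcal E$. Expanding $q$ around $u_j$ yields
$$q(h_j^+)\le\tfrac12q(u_j)+\mathcal E\le-\|h_j^+\|^2/(8t)+\mathcal E.$$

For the negative part, put $G_i=\nabla q(h_i)^-$ and $G_i'=G_i-\eta H(G_i+e_i^-)$. By (1) and concavity,
$$q(h^-_{i+1})\le q(h_i^-)-\tfrac\eta2\|G_i\|^2+\tfrac\eta2\|e_i\|^2+\langle G_i',\xi_i\rangle.$$
Apply Ville's inequality to the exponential martingale of the last term. Except with probability $e^{-\iota}$, for all $j$,
$$\sum_{i<j}\langle G_i',\xi_i\rangle\le\frac\eta{32}\sum_{i<j}\|G_i'\|^2+\frac{16\iota\nu^2}\eta.$$
Since $\|G_i'\|\le2\|G_i\|+\|e_i\|$, we get $q(h_j^-)\le-\frac\eta4\sum_{i<j}\|G_i\|^2+\mathcal E$. Also $\|h_j^-+\eta\sum_{i<j}G_i\|\le2cR$. Therefore $q(h_j^-)\le-\|h_j^-\|^2/(8t)+\mathcal E$.

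The Taylor remainder is at most $\rho(5R)^3/6=O(cR^2/t)$. For small $c$, the two bounds give the claimed decrease.

*The iterate does not leave.* Averaging the recursion shows that the output has gradient norm at most $2R/t\le\epsilon$. Its Hessian is within $\rho R\le\gamma/2$ of $H$. It remains to show that this case is unlikely when $H$ has smallest eigenvalue $-\lambda\le-\gamma/2$.

Take two runs that both stay in the ball, and whose noises differ only by $s$ in the component of $\xi_0$ along a corresponding eigenvector. At each later step their difference is multiplied by a matrix within $\eta\rho R$ of $I-\eta H$. With $b=1+\eta\lambda=\|I-\eta H\|$, expanding the product gives
$$2R\ge|s|\big(2b^{J-1}-(b+\eta\rho R)^{J-1}\big)\ge|s|(2-e^c)b^{J-1}\ge|s|e^\iota/2.$$
Given the other noise, that component thus lies in an interval of length $4Re^{-\iota}$. This has probability at most $4Re^{-\iota}/\nu$. ∎

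Since $KR^2/(16t)>B$, a union bound over epochs proves correctness. We have $t=\Theta(\iota/\gamma)$ and $K=O(\iota^3T)$, which gives the bound on the number $KJ$ of queries.

Condition on the oracle's private coins. It shifts the mean of each Gaussian step by at most $\eta\Delta$, as a function of the past. Put $\bar\mu^2=KJ\eta^2\Delta^2/\nu^2=O(\iota^8\mu^2)$. Conditioning step by step gives
$$\mathrm{KL}(\widehat{\mathbb P}\,\|\,\mathbb P)\le\bar\mu^2/2,\qquad \mathbb E_{\mathbb P}\big(d\widehat{\mathbb P}/d\mathbb P\big)^2\le e^{\bar\mu^2}.$$
Pinsker's inequality and Cauchy–Schwarz finish the proof. ∎

## B Proof of Theorem 4

Fix $a$ and let $d$ be large. Put $k=\lfloor d/\log^3d\rfloor$ and $k'=\lceil d^{1/3}\rceil$. Let $A\le\sqrt d$ be a positive integer, chosen at the end. We use three terms.

- A quantity is *moderate* if it lies between two powers of $\log d$. The exponents may be negative and may depend on $a$, but not on $d$ or $A$.
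- An *$\eta$-point* of $f$ satisfies $\|\nabla f\|\le\eta$ and $\nabla^2f\succeq-\eta I$. It remains one when some variables are frozen.
- Our functions may depend on a real parameter $\tau$. For $E\ge1$, call $f$ *$E$-tame* if the following have moderate upper bounds:
$$|f|,\quad\sqrt E\|\nabla f\|,\quad E\|\nabla^2f\|,\quad E\|\nabla^3f\|,\quad E|\partial_\tau f|,\quad E\|\nabla\partial_\tau f\|.$$

By the chain rule, tameness is preserved by composition with functions whose values and first three derivatives are moderately bounded.

Fix a smooth nondecreasing $\omega$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, is convex on $[0,\frac12]$, and has $\omega(\frac12)=\frac12$. Let $\bar\omega(s)=\int_{-\infty}^s\omega$. Boundedness of $\omega''$ and convexity give, respectively,
$$\bar\omega\ge c\,(\omega')^3,\qquad\qquad\omega\le\omega'\ \text{ wherever }\omega\le\tfrac12.\tag2$$
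Let $\pi(r)=1-e^{-\|r\|^2}$ and $\mathrm{wall}(z)=\bar\omega(\|z\|-2)$.

### B.1 Three tools

**Lemma 2** (Elementary penalties). *Let $\lambda\ge0$ and $\eta<1$.*

*(a) If $\|y\|\le2$ and $z$ is an $\eta$-point of $\lambda\pi(z-y)+\mathrm{wall}(z)$, then $\lambda\pi(z-y)\le C\eta$.*

*(b) If $b$ is an $\eta$-point of $f=\lambda(1\pm\cos b)$, then $f(b)\le3\eta$.*

*(c) If $b$ is an $\eta$-point of $f=\lambda'\cos b+\lambda\sin^2b$ with $\lambda'\in\mathbb R$, then $\lambda|\sin b|^3\le\eta$.*

*Proof.* (a) The two gradients have nonnegative inner product, so each has norm at most $\eta$. The wall forces $\|z\|\le3$. Then $2\lambda e^{-25}\|z-y\|\le\eta$, and $\pi(r)\le\|r\|$. For (b), use $f\le|f'|+2\max(-f'',0)$. For (c), use $f''\sin b-f'\cos b=-2\lambda\sin^3b$. ∎

The next two lemmas store a vector to high precision in variables of bounded norm.

**Lemma 3** (Folding). *There is a smooth $\phi:\mathbb R^k\to\mathbb R^{O(k\log k)}$ such that, everywhere, $\|\phi\|\le2$, $\|D\phi^\top D\phi-I\|\le1/8$, and $\|D^j\phi\|\le C$ for $j\le4$.*

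*Proof.* Let $\phi_0(v)=2^{-k/2}(\cos\langle e,v\rangle,\sin\langle e,v\rangle)_{e\in\{\pm1\}^k}$. For a unit vector $h$,
$$\|D^j\phi_0(v)[h^{\otimes j}]\|^2=\mathbb E_e\langle e,h\rangle^{2j}.$$
This equals $1$ for $j\le1$ and is at most $C$ for $j\le5$.

Let $\mathcal V$ be the set of these vectors for $j\le4$. By periodicity, it is a union of five $C$-Lipschitz images of $[0,2\pi]^k\times\mathbb S^{k-1}$. Dudley's inequality gives $\mathbb E\sup_{x\in\mathcal V}|\langle g,x\rangle|\le C\sqrt{k\log k}$ for a standard Gaussian $g$.

Let $\Pi$ have $\ell$ rows and independent $N(0,1/\ell)$ entries. The matrix deviation inequality [23, Theorem 9.1.1] states that
$$\mathbb E\sup_{x\in\mathcal V}\big|\|\Pi x\|-\|x\|\big|\le C\ell^{-1/2}\,\mathbb E\sup_{x\in\mathcal V}|\langle g,x\rangle|.$$
So for some $\ell=O(k\log k)$ and some $\Pi$, the supremum on the left is at most $1/20$. Take $\phi=\Pi\phi_0$ and use polarization. ∎

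Given $o\in\mathbb R^k$ and vectors $z_1,\dots,z_S$, put $v_0=o$ and
$$r_j=z_j-\phi(2v_{j-1}),\qquad v_j=2v_{j-1}+D\phi(2v_{j-1})^\top r_j,\qquad\hat w=2^{-S}v_S.\tag3$$

**Lemma 4.** *There is an absolute $c_0\in(0,1/400]$ with the following property. Wherever $\|r_1\|,\dots,\|r_j\|\le c_0$, the first three derivatives of $v_j$ in $(o,z_1,\dots,z_j)$ are at most $C$. If this holds for $j=S$, then $\|\hat w-o\|\le2c_0$.*

*Proof.* Write $v_j=N(2v_{j-1},z_j)$, where $N(v,z)=v+D\phi(v)^\top(z-\phi(v))$. If $\|z-\phi(v)\|\le c_0$, the first three derivatives of $N$ are bounded, and $\|\partial_vN\|\le1/8+Cc_0\le1/4$.

Hence $\|D^lv_j\|$ is at most $\frac12\|D^lv_{j-1}\|$ plus a fixed polynomial in the norms of the lower derivatives of $v_{j-1}$. Induction on $l\le3$ gives bounds independent of $j$. Finally, $\|\hat w-o\|\le\sum_j2^{-j}\cdot2\|r_j\|\le2c_0$. ∎

**Shifted grids.** Let $Q=2^J\in[16k,32k)$ and $h=1/(200Q\sqrt k)$. For a residue $q$ modulo $Q$, the hyperplanes $w_i=hl$ with $l\equiv q$ cut $\mathbb R^k$ into *cells* of diameter $1/200$. We identify a cell with its center. Let $\mathbf c_q(w)$ be the cell containing $w$, with ties broken by a fixed rule. Define
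$$n_q(w)=\sum_{i\le k}\ \sum_{l\equiv q}\big(\omega(w_i/h-l+1)-\omega(w_i/h-l)\big).$$
Then $\sum_qn_q=k$, and $n_q\ge1$ on the boundaries of grid $q$. So $\mathrm{safe}_q=1-\omega(4n_q-2)$ vanishes near these boundaries. It equals $1$ where $n_q\le1/2$.

Identify the residues with $\{\pm1\}^J$. For a shorter string $q$, let $n_q$ be the average over its extensions. Thus $n_\emptyset\le1/16$.

The functions $\mathrm{safe}_q$ and $4Jn_q$ have their first three derivatives bounded by a polynomial in $k$. Choose $S=O(\log k)$ so that $2^S$ exceeds this bound. By Lemma 4, their compositions with $\hat w$ have bounded derivatives wherever all $\|r_j\|\le c_0$.

### B.2 Modules

A *module of weight $E$* consists of variables $X$, functions $P,W\ge0$, and a linear output $o(X)\in\mathbb R^k$ of operator norm at most $E^{-1/2}$. It must satisfy two conditions.

- **(M1)** $P/E$ is $E$-tame. The function $W$ does not depend on $\tau$, vanishes at $0$, and has second and third derivatives at most $C$.
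- **(M2)** For every moderate $\delta'$ there is a moderate $\eta$ such that, for all $\lambda\ge\delta'$, every $\eta$-point of $\lambda P+W$ has $P\le\delta'E$.

By Lemma 2(a), a module of weight $1$ is given by
$$P=\pi(X-\theta-\tau u),\qquad W=\mathrm{wall}(X),\qquad o=X,\tag4$$
provided $\|u\|\le2$ and $\|\theta+\tau u\|\le2$.

We now combine $A$ modules $P_1,\dots,P_A$ of weight $E$ that share the same $X$, $W$ and $o$. Fix $2^{k'}$ *codewords* in the unit ball of $\mathbb R^{k'}$, at mutual distance at least $1/2$. For each $i$, suppose we are given a set $V_i$ of codewords and a map $\mathrm{tok}_i$ from cells to $V_i$. The smooth function
$$\mathrm{inv}_i(y)=\omega\big(20\,\mathrm{dist}(y,V_i)-1\big)$$
is $0$ within distance $1/20$ of $V_i$ and is $1$ beyond distance $1/10$.

Add shared variables $z_1,\dots,z_S$ and $b\in\mathbb R^J$. For each *stage* $i\le A$, add a clock $s_i\in\mathbb R$ and a register $y_i\in\mathbb R^{k'}$. **All new variables are displayed in units of $\sqrt E$**: the actual coordinate is $\sqrt E$ times the displayed one. The new output is $o'=(y_1,\dots,y_A)/\sqrt A$, padded with zeros.

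**Gates.** For a string $q$, let $m_q(b)$ be a product over $l\le|q|$. Its $l$-th factor is $\omega(\cos b_l+\frac12)$ if $q_l=1$, and $1-\omega(\cos b_l+\frac12)$ otherwise. With $r_j$ and $\hat w$ from (3), and $G=S+2J+1$, stage $i$ has the following cutoffs $\chi_j$ and gates $p_0,\dots,p_G$:
$$\begin{aligned}
p_0&=P_i/E,\qquad \chi_j=1-\omega\Big(2c_0^{-2}\big(p_0+\textstyle\sum_{l\le j}\|r_l\|^2\big)-1\Big),\\
p_j&=\chi_{j-1}\,\pi(r_j)\qquad(1\le j\le S),\\
p_{S+2j-1}&=\chi_S\sum_{|q|=j-1}m_q(b)\sum_{e=\pm1}\omega\big(4J(n_{qe}-n_q)(\hat w)\big)\frac{1+e\cos b_j}2,\\
p_{S+2j}&=\sin^2b_j\qquad(1\le j\le J),\\
p_G&=\chi_S\,\pi(y_i-Y),\qquad Y=\sum_{|q|=J}m_q(b)\,\mathrm{safe}_q(\hat w)\,\mathrm{tok}_i(\mathbf c_q(\hat w)).
\end{aligned}$$
In order, these gates solve module $i$, store its output, select a safe grid, and write a token. Their *own variables* are $X$, $z_j$, $b_j$, $b_j$ and $y_i$, respectively.

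All gates are nonnegative and $E$-tame. Indeed, Lemma 4 applies on the supports of the cutoffs. Also $\sum_{|q|=j}|\partial m_q|\le C$ for every partial derivative $\partial$ of order at most three, and $b$ has only $O(\log k)$ coordinates.

**Lemma 5.** *Let $\delta_0=c_0^2/8$, let $j\le G+1$, and suppose $p_0+\dots+p_{j-1}\le\delta_0$.*

*(a) If $1\le j\le G$, the cutoff in $p_j$, if any, equals $1$. If also $j=S+2l-1$ with $1\le l\le J$, then $p_j$ is a nonnegative multiple of $1+\cos b_l$ or of $1-\cos b_l$, as a function of $b_l$.*

*(b) If $j=G+1$, then $\mathrm{inv}_i(y_i)=0$.*

*Proof.* Inductively $\chi_{l-1}=1$ and $\|r_l\|^2\le2p_l$ for the folding gates $l<j$. So the sum inside the next cutoff is at most $c_0^2/4$, and that cutoff equals $1$.

If $\sin^2b_l\le\delta_0$ for all $l\le|q|$, then $m_q(b)$ is the indicator that $q_l=\operatorname{sign}\cos b_l$ for all these $l$. At most one of the two differences $n_{qe}-n_q$ is positive. This proves (a).

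In (b), every selected bit $e$ has $\omega(4J(n_{qe}-n_q))\le2\delta_0<1$, so it raises $n_q(\hat w)$ by less than $1/(4J)$. The selected grid therefore has $n_q(\hat w)\le1/16+1/4$. Hence $Y\in V_i$. Finally, $\|y_i-Y\|^2\le2\delta_0\le1/400$. ∎

### B.3 Combining modules

A concave potential drives each clock forward. Put $\kappa=\delta_0/(2G+8)$. Let $D\ge\max\{G+3,1/\kappa\}$ be a large moderate number. Define $\psi$ by $\psi(\infty)=0$ and
$$-\psi'(s)=\kappa\,(s+2)\,\omega(s+2)\,\big(1-\omega(s-3D)\big).$$
Then $\psi''=-\kappa$ on $[-1,3D]$. Let $M=1+4\max|\psi'|$, and put
$$\Psi(s)=M\big(\bar\omega(s-G-1)-\bar\omega(s-3D-2)\big),\qquad\Gamma_i=1-\omega\Big(\sum_{l<i}\big(1-\omega(s_l/D-2)\big)^2\Big).$$
Write $p_{i,j}$ for the gates of stage $i$. Set $P'=Ef$, where
$$f=\sum_i\big[\psi(s_i)+\Psi(s_i)\,\mathrm{inv}_i(y_i)\big]+\sum_i\Gamma_i\,\big(1-\omega(s_i/D-1)\big)\sum_{j=0}^G\bar\omega(s_i-j)\,p_{i,j},\tag5$$
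$$W'=W+E\sum_j\mathrm{wall}(z_j)+E\sum_i\big[\mathrm{wall}(y_i)+\bar\omega(-s_i)+\bar\omega(s_i-3D-1)\big].$$
We call the terms of the second sum in (5) *work terms*.

**Lemma 6.** *$(P',W',o')$ is a module of weight $AE$. Moreover:*

*(a) At every point, at most $P'/E$ stages have $\mathrm{inv}_i(y_i)=1$.*

*(b) At the $\eta$-points in (M2), every stage has $s_i\ge3D$ and $\mathrm{inv}_i(y_i)\le1/2$.*

*Proof.* Work term $i$ vanishes with all its derivatives unless $i$ is the first stage with $s_i<2D$. So at most one work term contributes at any point.

Each $\Gamma_i$ has bounded derivatives in the displayed variables, uniformly in $A$. This holds because it composes $x\mapsto1-\omega(\|x\|^2)$ with a coordinatewise map. The brackets in (5) do not involve $\tau$ and act on disjoint blocks, and the same is true of the walls.

Consequently $f/A$ and $\sqrt{E/A}\,\|\nabla f\|$ are moderately bounded. So are $E$ times the other four quantities in the definition of tameness. This is (M1).

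For (a), note that $\Psi\ge1$ on $[G+3,\infty)$, while $\psi\ge4\kappa D^2\ge1$ elsewhere.

Now take an $\eta$-point of $\lambda P'+W'$, with $\lambda\ge\delta'$ and $\eta$ moderate and small enough. In the displayed new variables it is an $\eta$-point of $\lambda f+W'/E$.

Suppose some clock is below $3D$. Let $i$ be the first such stage and put $s=s_i$. Then $\Gamma_i=1$ and the earlier work terms vanish. We rule out three cases.

*Case $s\le0$.* The derivative in $s$ is $\lambda\psi'(s)-\omega(-s)\le-\min\{\lambda\kappa,1\}$. This is a contradiction.

*Case $G+2\le s<3D$.* Here $\Psi''=0$. Let $\bar p$ bound the gates. The second derivative in $s$ of the contributing work term is $O(\bar pG/D)$, whether that term belongs to stage $i$ or to a later one. Choose $D$ so that this is at most $\kappa/2$. The total second derivative is then at most $-\lambda\kappa/2$, a contradiction.

*Case $j\le s\le j+1$ with $0\le j\le G+1$.* The later work terms vanish. Put $p_{G+1}=M\,\mathrm{inv}_i(y_i)$. The first- and second-order conditions in $s$ give
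$$\sum_{l<j}p_l\le\kappa(G+4)+\eta/\lambda\le\delta_0,\qquad\quad\omega'(s-j)\,p_j\ge\kappa/2.$$
For $j=G+1$ this contradicts Lemma 5(b).

For $j\le G$, the second inequality and (2) give moderate lower bounds, independent of $\eta$, on $p_j$ and on its weight $\lambda\bar\omega(s-j)$. All later gates have weight zero. Freeze everything except the own variable of gate $j$.

- If $j=0$, what remains of $\lambda P'+W'$ is $\lambda\bar\omega(s)P_i+W$, up to a constant. For small $\eta$ this contradicts (M2) for $P_i$.
- If $j\ge1$, Lemma 5(a) shows that what remains of $\lambda f+W'/E$ is one of the functions of Lemma 2, up to a constant. Here we use $\|\phi\|\le2$ and $\|Y\|\le1$. For small $\eta$ this is again a contradiction.

So all clocks are at least $3D$, and all work terms vanish nearby. The derivative in $s_i$ is
$$\lambda\psi'(s_i)+\lambda\Psi'(s_i)\,\mathrm{inv}_i+\omega(s_i-3D-1).$$
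It is at least $1$ for $s_i\ge3D+2$. Hence $s_i<3D+2$, so $\Psi'(s_i)=M$ and $\mathrm{inv}_i\le1/2$. This proves (b).

Now $\mathrm{wall}(y_i)$ vanishes nearby. The gradient in $y_i$ and (2) give $\Psi(s_i)\,\mathrm{inv}_i\le\eta/\lambda$. If $s_i\ge3D+1$, then $\psi(s_i)=0$. Otherwise the derivative in $s_i$ gives $|\psi'(s_i)|\le2\eta/\lambda$, and $\psi(s_i)\le2|\psi'(s_i)|$. Thus $P'\le5AE\eta/\lambda$, which gives (M2). ∎

### B.4 The random instance

Take a complete $A$-ary tree of depth $2a$. Give each leaf $\nu$ the module (4), with independent $\theta_\nu,u_\nu\sim N(0,I/k)$. Give each internal node the combination of its children's modules.

The root has weight $E=A^{2a}$. Let $\Phi_\tau=P+W$ be its function. Nodes of equal height share their variables, so there are only $O(ak\log^2k)\le d$ variables in all. The remaining coordinates of $\mathbb R^d$ are ignored.

We define the tokens from the leaves upward. Every non-root node $\nu$, of weight $E_\nu$, has a table of independent uniform codewords. The table has $2^{\lfloor k'/4\rfloor}$ columns, and one row for each multiple of $d^{-a-1}$ in $[-3E_\nu,3E_\nu]$. Let $V_\nu$ be its set of entries. The *label* of an entry is its row, taking the first row in case of repeats.

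Vectors $\mathbf c\in\mathbb R^k$ receive labels as follows.

- At a leaf, $\mathrm{lab}_\nu(\mathbf c)$ is $\langle u_\nu,\mathbf c\rangle$, rounded to the nearest row.
- At an internal node, split the first $Ak'$ coordinates of $\sqrt A\,\mathbf c$ into one block per child. For each block within $1/5$ of an entry of that child's table, take the label of the entry. Then $\mathrm{lab}_\nu(\mathbf c)$ is the sum of these labels.

The token $\mathrm{tok}_\nu(\mathbf c)$ is the entry in row $\mathrm{lab}_\nu(\mathbf c)$ and in a uniform column, chosen independently for each $(\nu,\mathbf c)$. None of this depends on $\tau$. Our test statistic is
$$Z(X)=\mathrm{lab}_{\rm root}(o(X)).$$
Fix $\eta$ from Lemma 6 for the root, with $\lambda=1$.

**Lemma 7** (Simulation). *Consider an algorithm that makes at most $2^{d^{1/4}}$ queries to $\Phi_\tau$. There is an ideal run that depends on $(\theta,u,\tau)$ only through the vectors $\theta_\nu+\tau u_\nu$. Besides an output, it produces a set $\mathcal C$ of pairs $(\nu,\mathbf c)$, at most one per leaf, with $\|\mathbf c-\theta_\nu-\tau u_\nu\|\le1/50$.*

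*For fixed $(\theta,u,\tau)$ satisfying the norm bounds in (4), the real and ideal runs can be coupled so that the following hold except with probability $2^{-k'/10}$:*

- *They have the same output $X$, and $Z(X)=\sum_{(\nu,\mathbf c)\in\mathcal C}\mathrm{lab}_\nu(\mathbf c)$.*
- *If $X$ is an $\eta$-point of $\Phi_\tau$, then $|\mathcal C|\ge E/4^a$.*

*Proof.* Near a query point, $\Phi_\tau$ is determined by the vectors $\theta_\nu+\tau u_\nu$ and by two kinds of request. We make them at every non-root node $\nu$, from the leaves upward.

- A *test* asks whether the codeword within $1/5$ of the register of $\nu$, if there is one, belongs to $V_\nu$.
- A *fetch* asks for $\mathrm{tok}_\nu(\mathbf c_q(\hat w))$. We make it for all $Q$ grids, but only if $p_0+\sum_j\|r_j\|^2\le c_0^2$ in the stage of $\nu$.

Before a fetch at an internal node, we also test the blocks of the cell, which determines its label. We treat the output as one more query. For large $d$ there are at most $2^{k'/20}$ requests.

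The ideal run answers each new fetch with a fresh uniform codeword. It answers a test positively exactly when that node has already returned that codeword.

Each returned token receives a *certificate*. At a leaf it is $\{(\nu,\mathbf c)\}$. At an internal node it is the union of the certificates of the blocks that tested positive. If a codeword is returned twice, it keeps its first certificate. Define $\mathcal C$ in the same way from the blocks of $o(X)$.

By Lemma 4, a fetched cell is within $1/100$ of the output of the module of $\nu$. At a leaf, $p_0\le c_0^2$ then gives the bound $1/50$.

To couple the runs, consider a hybrid. It answers tests as the ideal run does, computes rows from certificates, and takes its tokens from the real tables. Until a column index repeats, its answers have the ideal law. Its unreturned entries are uniform and independent of the transcript.

The hybrid agrees with the real run unless a table has a repeated entry or a tested codeword equals an unreturned entry. These two events and a repeated column have total probability at most
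$$d^{O(a)}\big(2^{k'/2-k'}+2^{k'/20+k'/4-k'}+2^{k'/10-k'/4}\big)\le2^{-k'/10}.$$
Outside them, each token's label is the sum of the leaf labels in its certificate. This gives the formula for $Z(X)$.

It remains to count leaves. At a fetch at an internal node, Lemma 6(a) shows that all but $c_0^2A$ registers of the children are within $1/10$ of a table entry. At most $A/100$ blocks of $\sqrt A\,\mathbf c$ differ from their registers by more than $1/10$. So at least $A/2$ blocks test positive. At an $\eta$-point, all $A$ blocks of $o(X)$ test positive by Lemma 6(b). Induction on the height gives $|\mathcal C|\ge(A/2)^{2a}$. ∎

### B.5 Completing the proof

**Scaling.** Choose a moderate $\Lambda_0\ge\max\{2,1/\eta\}$ so that, under the norm bounds in (4),
$$\|\nabla^2\Phi_\tau\|,\ \|\nabla^3\Phi_\tau\|,\ \|\nabla\partial_\tau\Phi_\tau\|,\ \Phi_\tau(0)/E\ \le\ \Lambda_0.$$
Recall that $\Lambda_0$ does not depend on $A$. Put
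$$A=\big\lfloor(T/\Lambda_0^6)^{1/(2a)}\big\rfloor,\qquad\sigma=\min\Big\{\frac14,\frac\Delta{\Lambda_0^4\epsilon}\Big\},\qquad F_\tau(w)=\frac{\Lambda_0^5\epsilon^{3/2}}{\sqrt\rho}\,\Phi_\tau\Big(\frac w{\Lambda_0^2\sqrt{\epsilon/\rho}}\Big).$$
For large $C_a$ we have $1\le A\le\sqrt d$. The function $F_\tau$ is nonnegative, $\Lambda_0^2\gamma$-smooth and $\rho$-Hessian Lipschitz, and $F_\tau(0)\le B$. So $F=F_0$ and $F'=F_\sigma$ lie in $\mathcal F$. Their gradients differ by at most $\Lambda_0^4\epsilon\sigma\le\Delta$.

Every $\epsilon$-local minimum of $F_\tau$ rescales to an $\eta$-point of $\Phi_\tau$. By Lemma 6(b), the work terms of the root vanish near such a point. Hence $F$ and $F'$ have the same $\epsilon$-local minima.

Let $\mathcal S$ consist of those with $Z\ge z_*$, where $z_*=\sigma E/(8\cdot4^a)$. At an $\eta$-point every register of the root is within $1/10$ of a codeword, and these codewords determine $Z$. Two such points with different $Z$ are thus at least $3/10$ apart before scaling. This gives the claimed separation.

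**The two probabilities.** We may assume $\beta<1$, since otherwise $\mathcal S=\emptyset$ works. Then $\mu>1$, and for large $d$ the total rounding error $Ed^{-a-1}$ is at most $z_*/2$.

Put $\theta'_\nu=\theta_\nu+\sigma u_\nu$. Except with probability $Cd^ae^{-ck}$, all of $\theta_\nu$, $\theta'_\nu$ and $u_\nu$ have norms in $[0.9,1.1]$. On this event (4) applies for $\tau\in[0,\sigma]$. If the coupling of Lemma 7 also succeeds, then $Z$ is within $z_*/2$ of
$$U=\sum_{(\nu,\mathbf c)\in\mathcal C}\langle u_\nu,\mathbf c\rangle.$$

For $\tau=0$, the ideal run is independent of $u$. Condition on it and on $\theta$ with the stated norms. Then $U$ is a centered Gaussian of variance at most $4E/k$.

For $\tau=\sigma$, condition on the ideal run and on $\theta'$ with the stated norms. The $u_\nu$ are then independent Gaussians with mean $\sigma\theta_\nu'/(1+\sigma^2)$ and covariance at most $I/k$. Every pair in $\mathcal C$ has $\langle\theta'_\nu,\mathbf c\rangle\ge1/2$. So if $|\mathcal C|\ge E/4^a$, then $U$ has mean at least $2z_*$ and variance at most $4E/k$.

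In either case, a deviation of $z_*/2$ in the harmful direction has probability at most
$$\exp\Big(-\frac{z_*^2k}{32E}\Big)=\exp\Big(-\frac{\sigma^2kE}{2^{11}16^a}\Big)\le\frac\beta3$$
for large $C_a$. The norm events and the two couplings fail with total probability at most $\beta/3$.

Now add three quantities: the indicator that a norm bound fails, $\mathbb P_F(\mathcal S)$, and the $\mathbb P_{F'}$-probability of an $\epsilon$-local minimum outside $\mathcal S$. Count the last two only when the norm bounds hold. The sum has expectation at most $\beta<1$ over the instance, so some instance attains this bound. For that instance the norm bounds hold, and the algorithm succeeds on $F'\in\mathcal F$ with probability at least $1-\delta$. ∎

## C Proof of Theorem 5

### C.1 Lower bound

When all machines hold the same function, the protocol is an exact-gradient algorithm. Apply Theorem 4 to it with $\Delta=\Lambda\epsilon/\sqrt{dT}$, so that $\beta\le1/12$. We obtain $F,F'$ on which its outputs are at total variation distance at least $1/2$. We connect these two instances by a short path of admissible distributions.

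Let $\xi$ have density $\cos^2(\pi x/2)$ on $[-1,1]$, and let $b\sim\mathrm{Bernoulli}(p)$ be independent of it. For $\lambda,p\in[0,1]$, define $\mathcal D_{\lambda,p}$ by
$$z=\lambda+(\zeta/\Delta)\,b\,\xi,\qquad f(\cdot\,;z)=F+z(F'-F).$$
The population loss is $(1-\lambda)F+\lambda F'\in\mathcal F$. The gradient noise has norm at most $\zeta$, so it is $\zeta$-sub-Gaussian. Each loss is $L(1+2\zeta/\Delta)$-smooth, and $\zeta/\Delta\le\sqrt{n_*}$. Thus $\mathcal D_{\lambda,p}$ is admissible.

A machine's answers are determined by its sample mean $\bar z$. We bound the length, in total variation, of the path of laws of $\bar z$ along
$$(\lambda,p):\quad(0,0)\to(0,1)\to(1,1)\to(1,0).$$

Let $g_K$ be the law of a sum of $K$ copies of $\xi$. The Fisher information of $\xi$ is $\pi^2$, so by Stam's inequality that of $g_K$ is at most $\pi^2/K$. Hence $\|g_K'\|_1\le\pi/\sqrt K$. The middle segment translates $g_n$ by $n\Delta/\zeta$, so its length is $O(\sqrt n\,\Delta/\zeta)=O(\Lambda\sqrt{n/n_*})$.

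Splitting the convolution in half gives $\|g_K''\|_1\le C/K$ for $K\ge2$. Since $\xi$ is centered and bounded, Taylor's formula gives $\mathrm{TV}(g_K,g_{K+1})\le C/(K+1)$ for all $K\ge0$.

The derivative in $p$ of the law of $\sum_jb_j\xi_j$ is $n\,\mathbb E[g_{K+1}-g_K]$, where $K\sim\mathrm{Bin}(n-1,p)$. Its norm is at most $C\min\{n,1/p\}$. The outer segments therefore have length $O(\log(en))$. The total length is at most
$$\ell=C\big(\log(en)+\Lambda\sqrt{n/n_*}\big).$$

Cut the path into $\lceil2\ell/\alpha\rceil$ pieces whose endpoints $\mathcal Q,\mathcal Q'$ satisfy $\mathrm{TV}(\mathcal Q,\mathcal Q')\le\alpha/2$. The measure $(1-\frac\alpha2)\max(\mathcal Q,\mathcal Q')$ has mass at most one. So, as in [24], there are laws $\mathcal R,\mathcal R'$ with
$$(1-\tfrac\alpha2)\mathcal Q+\tfrac\alpha2\mathcal R=(1-\tfrac\alpha2)\mathcal Q'+\tfrac\alpha2\mathcal R'.$$

Corrupt each machine independently with probability $\alpha/2$. A corrupted machine answers according to a fake $\bar z$, drawn from $\mathcal R$ in the first instance and from $\mathcal R'$ in the second. The two attacked runs have the same law. More than $\alpha m$ machines are corrupted with probability at most $e^{-\alpha m/6}$.

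The two attack-free outputs are therefore within $2(\mathrm{bias}+e^{-\alpha m/6})$ of each other. Summing over the pieces gives
$$\tfrac12\le2\lceil2\ell/\alpha\rceil\big(\mathrm{bias}+e^{-\alpha m/6}\big),$$
which proves (i). ∎

### C.2 Upper bound

On the success event of Appendix A, every epoch starts at a point with $F(x)\le F(0)$, and hence $\|\nabla F(x)\|\le\sqrt{2LB}$. So with probability $1-\delta$, all queries of the exact run lie in the ball $\mathcal W$ of radius $K(3R+\sqrt{2B/L})$.

Let $r=\lfloor\alpha m\rfloor$. We claim that, with probability $1-\delta$, for every $w\in\mathcal W$ and every set of $m-2r$ machines, the mean of their true gradients $\nabla F_i(w)$ is within $\Delta/2$ of $\nabla F(w)$, where
$$\Delta=\widetilde O\Big(\frac\zeta{\sqrt n}\big(\alpha+\sqrt{d/m}\big)\Big).$$

To see this, write the sum of deviations as the sum over all machines minus the sum over the $2r$ omitted ones. In a fixed direction these are sub-Gaussian with parameters $\zeta\sqrt{m/n}$ and $\zeta\sqrt{2r/n}$. Take a union bound over a $1/2$-net of the sphere and a fine net of $\mathcal W$, which together have log-size $\widetilde O(d)$. For the second sum, also range over the at most $m^{2r}$ omitted sets. Then extend to all of $\mathcal W$ by $L'$-smoothness.

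Following [25], the master chooses $m-r$ replies and a vector $\hat g$ within $\Delta/2$ of the mean of every $m-2r$ of them. If there is no such choice, it sets $\hat g=0$. On the event above, any $m-r$ normal machines together with $\nabla F(w)$ form a valid choice. Every valid choice contains $m-2r$ normal machines, so $\|\hat g-\nabla F(w)\|\le\Delta$.

Run Algorithm 1 with this aggregator. For the analysis, substitute the exact gradient outside $\mathcal W$ and whenever the event above fails. The modified oracle is $\Delta$-inexact, so by Theorem 3 its trajectory is within $C\iota^4\mu$ of the exact one. It differs from the real trajectory with probability at most $2\delta+C\iota^4\mu$.

Every real run, attacked or not, is thus within $O(\iota^4\mu+\delta)$ of the exact run. Substituting $\Delta$ and rescaling $\delta$ proves (ii). ∎
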